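# One Hypercomplex Neuron Is Worth $n$ Real Neurons: Shallow ReLU Approximation of Gaussian Random Functions on Orthogonal Algebras

Claude

*Autonomous unpublished manuscript*

**Abstract.** The universal approximation theorem for hypercomplex-valued neural networks does not say whether these networks are more economical than real-valued ones. This paper settles the comparison for single hidden layer networks with the split ReLU activation, two Gaussian models of the target function, and the mean square error on the unit ball. The algebra has dimension $n\ge2$ and is assumed to be orthogonal. This class includes the complex numbers, quaternions, tessarines, octonions, and non-degenerate Clifford algebras. The target is a sample of Lévy's Brownian motion or of the infinite-width limit of a real ReLU network, so its law does not involve the hypercomplex product. We prove that, almost surely, the least number of hypercomplex neurons attaining error $\varepsilon$, divided by the least number of real neurons attaining it, tends to $1/n$ as $\varepsilon\to0$. The weights of both networks are unrestricted. For $N$ hypercomplex inputs, the ratio of the numbers of real parameters tends to $(N+2)/(nN+n+1)$, which is less than one.

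## 1 Introduction

The approximation theory of multilayer perceptrons (MLPs) begins with density theorems such as Cybenko's [6]. Arena et al. carried density over to quaternion-valued networks [1], and Buchholz and Sommer to Clifford-valued ones [2]. Vital, Vieira, and Valle then identified a common reason for these results, namely the non-degeneracy of the algebra [21, 19].

Density, however, is not why hypercomplex-valued networks are used. A layer over an $n$-dimensional algebra has about $1/n$ of the parameters of a real layer with as many channels, and it often performs comparably [15, 24]. The density proof does not explain this. It imitates a real network by using one component of each hypercomplex neuron and switching off the other $n-1$. Vieira Neto and Valle call the additional components *ghost features* and propose quantifying their contribution as a next step [20].

One might expect ghost features to help only when the target has a symmetry matching the algebra, since the $n$ components of a neuron share their input weights and their output weight. We show that this expectation is wrong. Consider a single hidden layer, the split ReLU activation, and an orthogonal algebra (Definition 1). For almost every sample of two standard isotropic Gaussian fields, $M$ hypercomplex neurons attain asymptotically the same mean square error on the unit ball as $nM$ unrestricted real neurons. No hypercomplex network can do better, because its $M$ neurons are $nM$ real ones.

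The gain comes from the biases, which the algebra does not tie together. A nearly optimal real network can be assembled from finitely many small patterns of neurons, each repeated at many offsets. Patterns in directions related by the algebra occur equally often. They can therefore be matched and computed by the same hypercomplex neurons. Most of the proof is spent showing that no real network, however large its weights, improves on this construction.

Section 2 fixes the notation for hypercomplex algebras, and Section 3 discusses earlier results. Section 4 introduces orthogonal algebras and states the main theorem, which is proved in Section 5. Section 6 gives concluding remarks.

## 2 A brief review of hypercomplex algebras

A hypercomplex algebra $\mathbb H$ of dimension $n\ge2$ is a real vector space with a bilinear product and a basis $\boldsymbol i_0=1,\boldsymbol i_1,\dots,\boldsymbol i_{n-1}$, where $1$ is a two-sided identity. Associativity is not assumed. We identify $\mathbb H$ with Euclidean $\mathbb R^n$ through this basis and write

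$$xy=\sum_{j=0}^{n-1}(x^T\mathcal B_j\,y)\,\boldsymbol i_j .$$

Following [21], $\mathbb H$ is *non-degenerate* if all the matrices $\mathcal B_j$ are invertible. Let $R_j$ be the matrix of the map $\alpha\mapsto\alpha\boldsymbol i_j$.

We consider $N\ge1$ inputs and put $d=nN$, so that $\mathbb H^N=\mathbb R^d$. Let $T_j$ be the $d\times d$ block diagonal matrix with $N$ blocks $\mathcal B_j^T$. Write $t_+=\max(t,0)$. The split ReLU $\psi:\mathbb H\to\mathbb H$ applies $t\mapsto t_+$ to each component.

## 3 Some approximation results from the literature

### 3.1 Real-valued case

A real MLP with $m$ neurons is a map

$$g(x)=\sum_{i=1}^m a_i\,(u_i\cdot x+\theta_i)_+,\qquad a_i\in\mathbb R^n,\ u_i\in\mathbb R^d,\ \theta_i\in\mathbb R. \tag{1}$$

On Sobolev classes of moderate smoothness $r$, such networks attain the order $m^{-r/d}$. This goes back to Petrushev, who used few directions and many offsets per direction [17]. Mao, Siegel, and Xu survey the subject, including the lower bound $(m\log m)^{-r/d}$ for unrestricted weights [13]. Orders of magnitude cannot detect a factor $n$ in the width. For that purpose we need asymptotic equalities.

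### 3.2 Hypercomplex-valued case

A hypercomplex MLP ($\mathbb H$MLP) with $M$ neurons is a map

$$\mathcal N(x)=\sum_{i=1}^M\alpha_i\,\psi\Big(\sum_{l=1}^N w_{il}x_l+\theta_i\Big),\qquad \alpha_i,w_{il},\theta_i\in\mathbb H. \tag{2}$$

These maps are dense on compact sets when $\mathbb H$ is non-degenerate [21, 19]. For complex networks, Voigtlaender characterized the universal activation functions [22], and Geuchen and Voigtlaender obtained rates of the same order as the real ones [7]. An advantage of complex networks for specially constructed targets and a non-split activation appears in [25].

### 3.3 Random targets

In one variable, (1) is a spline with free knots. Creutzig, Müller-Gronbach, and Ritter studied the approximation of integrated Wiener processes by such splines [5]. They found the exact asymptotics in the uniform norm and two-sided bounds in $L^p$. This is the closest earlier work on the targets considered below.

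## 4 The number of neurons needed by a hypercomplex-valued network

### 4.1 Orthogonal hypercomplex algebras

**Definition 1 (Orthogonal algebra).** A hypercomplex algebra is *orthogonal* if all the matrices $\mathcal B_j$ and $R_j$ are orthogonal.

**Example 1.** Suppose that the product of two basis elements is always a basis element up to sign. Suppose also that, ignoring signs, each basis element occurs once in every row and every column of the multiplication table. Then $\mathcal B_j$ and $R_j$ are signed permutation matrices, so $\mathbb H$ is orthogonal. This covers the complex and hyperbolic numbers, quaternions, tessarines, the Klein four-group algebra, and hyperbolic quaternions. It also covers all Cayley–Dickson algebras with parameters $\pm1$, all non-degenerate Clifford algebras, and the real group algebras of finite groups.

Expanding one neuron of (2) gives

$$\alpha\,\psi\Big(\sum_l w_lx_l+\theta\Big)=\sum_{j=0}^{n-1}R_j\alpha\,\big(T_jw\cdot x+\theta_j\big)_+ , \tag{3}$$

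where $\theta_0,\dots,\theta_{n-1}$ are the components of $\theta$. Thus a hypercomplex neuron is a sum of $n$ real neurons. On a compact set, a sufficiently negative $\theta_j$ switches off the $j$th term. Hence, if $\mathbb H$ is non-degenerate, every real neuron agrees on that set with one hypercomplex neuron.

### 4.2 Statement of the main theorem

Let $K$ be the closed unit ball of $\mathbb H^N$, and let $\|\cdot\|$ be the norm of $L^2(K;\mathbb R^n)$. Denote by $E_{\mathbb R}(f,m)$ and $E_{\mathbb H}(f,M)$ the distances from $f$ to the classes (1) and (2). Denote by $M_{\mathbb R}(f,\varepsilon)$ and $M_{\mathbb H}(f,\varepsilon)$ the least numbers of neurons for which these distances are at most $\varepsilon$. For a non-degenerate algebra, (3) gives

$$M_{\mathbb R}(f,\varepsilon)/n\le M_{\mathbb H}(f,\varepsilon)\le M_{\mathbb R}(f,\varepsilon).$$

The density proof corresponds to the upper bound. Our result is that the lower bound is attained asymptotically.

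**Definition 2 (Gaussian targets).** Let $W$ be standard $\mathbb R^n$-valued white noise on $Z=S^{d-1}\times(0,1)$, with surface measure times Lebesgue measure. For $k\in\{0,1\}$, put

$$f(x)=\int_Z(v\cdot x-b)_+^k\,W(dv\,db),\qquad x\in K, \tag{4}$$

where $t_+^0$ is the indicator of $t>0$.

For $k=0$, the components of $f$ are independent multiples of Lévy's Brownian motion, in Chentsov's representation [4]. Its law is the usual Wiener measure on continuous maps of several variables. For $k=1$, $f$ is the infinite-width limit of a random real ReLU network, as in Neal [14]. In both cases the law is invariant under all rotations of the input and of the output.

**Theorem 1.** *Let $\mathbb H$ be an orthogonal algebra of dimension $n\ge2$, let $N\ge1$, and let $f$ be given by (4). Put $q=2k+1$. There is a constant $c_*\in(0,\infty)$, depending only on $n$, $N$, and $k$, such that almost surely*

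$$\lim_{m\to\infty}m^{q/(2d)}E_{\mathbb R}(f,m)=\lim_{M\to\infty}(nM)^{q/(2d)}E_{\mathbb H}(f,M)=c_* .$$

*Consequently, almost surely,*

$$\lim_{\varepsilon\to0}\frac{M_{\mathbb H}(f,\varepsilon)}{M_{\mathbb R}(f,\varepsilon)}=\frac1n .$$

A neuron in (1) has $nN+n+1$ real parameters, and a neuron in (2) has $n(N+2)$. This gives the following consequence.

**Corollary 1.** *Under the hypotheses of Theorem 1, the ratio between the numbers of real parameters that (2) and (1) need to attain error $\varepsilon$ tends almost surely to $(N+2)/(nN+n+1)<1$.*

For quaternions this ratio is $1/3$ when $N=1$, and it decreases to $1/4$ as $N$ grows.

## 5 Proof of the main theorem

We compare both kinds of network with one model problem on a cylinder. Section 5.3 gives the upper bound for $\mathbb H$MLPs, and Sections 5.4–5.6 give the matching lower bound for real MLPs.

Several ideas are borrowed. Repeating a nearly optimal block and minimizing a penalized error come from Zador's quantization theory [23, 8]. Exploiting the freedom to assign fixed weights to offsets is reminiscent of permutation training [3]. The Fourier description of ReLU networks is standard [13]. Lemma 3 uses a maximal function of Peetre's type [16]. Inverse inequalities for networks with well-separated hyperplanes appear in [12], but no separation is available here.

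We write $\langle z\rangle=(1+|z|^2)^{1/2}$, and $\|\cdot\|_*$ for a Schwartz seminorm of sufficiently high fixed order. Constants $C,c>0$ may depend on $n$, $d$, and objects already fixed. The symbol $o_\epsilon(1)$ denotes a quantity that tends to zero with $\epsilon$. The infima below range over separable families, so near-minimizers can be chosen measurably.

### 5.1 Costs and the model problem

For $0<h\le1$, define

$$\Phi_h(f)=\inf_m\{h^{-q}E_{\mathbb R}(f,m)^2+h^dm\},\qquad \Phi_h^{\mathbb H}(f)=\inf_M\{h^{-q}E_{\mathbb H}(f,M)^2+h^dnM\}.$$

By (3), $\Phi_h\le\Phi_h^{\mathbb H}\le n\Phi_h$. Adding networks shows that the square roots of both costs are subadditive in $f$.

In the model problem, points are $(y,t)\in\mathbb R^{d-1}\times\mathbb R$, and $z=(s,\beta)\in\mathbb R^d$ labels the hyperplane $t=s\cdot y+\beta$. For a compactly supported $\mathbb R^n$-valued distribution $e$ on $\mathbb R^d$, put

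$$\mathcal Re(y,t)=\int(t-s\cdot y-\beta)_+\,e(dz).$$

An *atomic measure* $\mu$ will mean a measure with finitely many atoms, whose number is $\#\mu$. Then $\mathcal R\mu$ is a real MLP.

Let $\hat e(\zeta)=\int e^{-i\zeta\cdot z}e(dz)$, where $\zeta=(\eta,\tau)$, and let $\Gamma_r=\{|\eta|\le r|\tau|\}$. Whenever $\hat e$ is a function, define

$$\mathcal E_{r,\lambda}(e)=\frac1{2\pi}\int_{\Gamma_r\cap\{|\tau|\ge\lambda\}}|\hat e(\zeta)|^2|\tau|^{-d-3}d\zeta,\qquad \mathcal E=\mathcal E_{1,0}.$$

The Fourier transform of $\partial_t^2\mathcal Re(y,\cdot)$ is $\hat e(\tau y,\tau)$. For compactly supported $e$, Plancherel's theorem therefore shows that $\mathcal E(e)$ is the squared $L^2$ norm of $\mathcal Re$ on the cylinder $\{|y|\le1\}$. If this norm is finite, then $\hat e$ vanishes to second order at the origin. Hence

$$\mathcal Re(y,t)=0\quad\text{for }|t|\ge C(1+|y|), \tag{5}$$

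where $C$ depends only on the support of $e$.

In the model problem, $W$ denotes white noise on $\mathbb R^d$. Put $Q=[0,1]^d$ and $\nu_L=\partial_\beta^{1-k}(1_{LQ}W)$. Thus $\mathcal R\nu_L$ is the analogue of (4). Define

$$\Psi_\ell(e)=\inf_{\mu\text{ atomic}}\{\ell^q\mathcal E(e-\mu)+\ell^{-d}\#\mu\},\qquad \gamma=\liminf_{\ell\to\infty}\mathbb E\,\Psi_\ell(\nu_1).$$

The square root of $\Psi_\ell$ is also subadditive.

We shall use the following *rescaling by $\ell$*: push $e$ forward under $z\mapsto z/\ell$ and multiply by $\ell^{1-k-d/2}$. This turns $\nu_L$ into a copy of $\nu_{L/\ell}$, and the image $e'$ of $e$ satisfies

$$\ell^q\mathcal E_{r,\ell\lambda}(e')=\ell^{-d}\mathcal E_{r,\lambda}(e). \tag{6}$$

**Lemma 1.** *Let $0<h\le1$, and let $f_\phi$ be the field (4) with $W$ replaced by $\phi W$, where $\phi\in L^2(Z)$. There is a real MLP $g$ with at most $Ch^{-d}$ neurons, depending linearly on $W$, such that*

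$$\mathbb E\|f_\phi-g\|^2\le Ch^q\|\phi\|_2^2.$$

*For $\phi=1$, the map $W\mapsto f-g$ has norm at most $Ch^{(q+1)/2}$ as an operator on $L^2(Z;\mathbb R^n)$. Likewise, for $\phi\in L^2(Q)$ there is an atomic $\mu$, linear in $W$ and with at most $Ch^{-d}$ fixed nodes, such that $\mathbb E\,\mathcal E(\partial_\beta^{1-k}(\phi W)-\mu)\le Ch^q\|\phi\|_2^2$.*

*Proof.* Divide $Z$ into $O(h^{-d})$ cells of diameter at most $h$. Write $A_z(x)=v\cdot x-b$ for $z=(v,b)$, and fix a point $z'$ in each cell. For $z$ in that cell, the affine function $A_z^k$ is a linear combination, with coefficients $O(h^{k-1})$, of

$$A_{z'},\quad A_{z'}+h,\quad A_{z'}+hx_1,\ \dots,\ A_{z'}+hx_d,$$

where $x_1,\dots,x_d$ are the real coordinates. Replace $(A_z)_+^k$ by the same combination of the positive parts of these functions, and integrate against $\phi W$ to obtain $g$.

The residual $r_z$ is $O(h^k)$ and vanishes outside the slab $|A_z|\le Ch$. Thus $\|r_z\|^2\le Ch^q$, which gives the first bound. For a unit vector $\varphi\in L^2(K)$, the Cauchy–Schwarz inequality gives

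$$\int_Z\Big(\int_K r_z\varphi\Big)^2dz\le Ch^q\int_K\varphi(x)^2\,|\{z:|A_z(x)|\le Ch\}|\,dx\le Ch^{q+1}.$$

This is the operator bound. On the cylinder, use $A_z=t-s\cdot y-\beta$ and the coordinates of $y$ instead. ∎

Apply Lemma 1 with cell size $Bh$ or $B/\ell$, where $B\ge1$. For small $h$ and large $\ell$ we get

$$\mathbb E\,\Phi_h(f_\phi),\ \ \mathbb E\,\Psi_\ell\big(\partial_\beta^{1-k}(\phi W)\big)\ \le\ C\big(B^q\|\phi\|_2^2+B^{-d}\big). \tag{7}$$

In particular, $\gamma<\infty$, and both costs are small when $\|\phi\|_2$ is small. Since the residual is Gaussian, we also have $\mathbb E\,\Psi_\ell(\nu_1)^2\le C$ for $\ell\ge1$.

### 5.2 Blocks of hyperplanes

An orthogonal matrix $O$ and numbers $b\in(0,1)$, $\rho>0$, $\delta>0$ define a chart $x=O(\rho y,\,b+\delta t)$. The associated *block* consists of the hyperplanes $t=s\cdot y+\beta$ with $(s,\beta)\in Q$. Put $\varsigma=(1+\delta^2|s|^2/\rho^2)^{-1/2}$. Such a hyperplane has unit normal $v=\varsigma O(-\delta s/\rho,1)$ and offset $b'=\varsigma(b+\delta\beta)$, and

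$$v\cdot x-b'=\varsigma\delta\,(t-s\cdot y-\beta),\qquad dv\,db'=\varsigma^{d+1}\delta^d\rho^{1-d}\,ds\,d\beta .$$

The noise in a block $p\subset Z$ thus defines a copy $\nu^p$ of $\nu_1$. Put

$$f_p=\varkappa\,\mathcal R\nu^p,\qquad \varkappa=\delta^{k+d/2}\rho^{(1-d)/2}.$$

This is the contribution of the block to (4), with the factor $\varsigma^{k+(d+1)/2}=1+O(\delta^2)$ omitted from the integrand. Since $dx=\rho^{d-1}\delta\,dy\,dt$, we have, for $\ell=\delta/h$,

$$h^{-q}\int_{|y|\le1}|\varkappa\mathcal Re|^2dx+h^dm=\delta^d\big(\ell^q\mathcal E(e)+\ell^{-d}m\big). \tag{8}$$

We now pack $Z$ with blocks. Given $\epsilon>0$, choose finitely many disjoint closed intervals $I\subset(0,1)$ of total length at least $1-\epsilon$. Choose radii $\rho_I>0$ within $\epsilon$ of $\sqrt{1-b^2}$ for all $b\in I$. Taking the intervals short, we can arrange either of two cases:

- an *outer packing*, with $\rho_I>\sqrt{1-b^2}$ on every $I$;
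- an *inner packing*, with $\rho_I<\sqrt{1-b^2}$ on every $I$.

For small $\delta$, there is a finite set $\mathcal O_I$ of orthogonal matrices whose blocks, with $\rho=\rho_I$, have disjoint sets of normals covering all but a fraction $\epsilon$ of the sphere. To obtain it, cover most of the sphere by disjoint, nearly flat caps and put a slightly dilated grid in each cap.

Let $b$ run through a progression in $I$ with step $(1+\epsilon)\delta$, discarding fewer than $n$ terms so that the number of these *layers* is a multiple of $n$. In each layer use the matrices $\mathcal O_I$, or their images under any one orthogonal matrix. Since $\varsigma=1+O(\delta^2)$, the blocks are disjoint for small $\delta$. They cover all of $Z$ except a set of measure $o_\epsilon(1)$, and their number $P$ satisfies

$$\delta^dP=\Omega+o_\epsilon(1),\qquad \Omega=|S^{d-1}|\int_0^1(1-b^2)^{(d-1)/2}db. \tag{9}$$

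Put $\tilde f=\sum_pf_p$. Then $f-\tilde f=f_\phi$ with $\|\phi\|_2=o_\epsilon(1)$. By (7), for small $\delta$ and $h$,

$$\mathbb E\,\Phi_h^{\mathbb H}(f-\tilde f)=o_\epsilon(1). \tag{10}$$

### 5.3 Construction of the hypercomplex network

**Proposition 1.** $\displaystyle\limsup_{h\to0}\mathbb E\,\Phi_h^{\mathbb H}(f)\le\Omega\gamma$.

*Proof.* Fix $\epsilon>0$ and then $\ell$ with $\ell^{-d}\le\epsilon$ and $\mathbb E\Psi_\ell(\nu_1)\le\gamma+\epsilon$. Lemma 1 with $h=1$ gives a measure $\mu^0$ with at most $C$ atoms such that $\mathbb E\,\mathcal E(\nu_1-\mu^0)<\infty$.

The atomic measures with finite $\mathcal E$ and a given number of atoms form a separable space for the distance $\mathcal E^{1/2}$. By dominated convergence, there is a finite set $\mathcal C=-\mathcal C$ of such measures, which we call *patterns*, with

$$\mathbb E\min_{\mu\in\mathcal C}\{\ell^q\mathcal E(\nu_1-\mu^0-\mu)+\ell^{-d}\#\mu\}\le\gamma+o_\epsilon(1). \tag{11}$$

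Select a minimizing pattern, breaking ties uniformly at random. The error $\nu_1-\mu^0-\mu$ then has a symmetric law. Let $\pi_\mu$ be the probability of selecting $\mu$.

Take an outer packing with $\delta=\ell h$. In the layers whose index is $j$ modulo $n$, use the matrices $T_jO$, $O\in\mathcal O_I$. Write the field of a block in such a layer as $f_p=\varkappa R_j\mathcal R\nu^p$. Because $T_j$ and $R_j$ are orthogonal, this is a valid packing and the $\nu^p$ are still independent copies of $\nu_1$. Apply the selection rule independently to every $\nu^p$, and approximate $f_p$ by $\varkappa R_j\mathcal R(\mu^0+\mu)$.

On $K$ we have $|y|\le1/\rho_I$. By (5), the error of a block therefore vanishes on $K$ unless $|t|\le C$. For small $\delta$, the points of $K$ with $|t|\le C$ satisfy $|y|\le1$, because the packing is outer. Hence (8) bounds the error of each block on $K$. These errors are independent and centered, so their expected squared norms add.

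It remains to count hypercomplex neurons. Fix $I$ and $O\in\mathcal O_I$. For each $j$, there are $L$ blocks with matrix $T_jO$, where $L\to\infty$ as $h\to0$. In such a block at offset $b$, an atom of mass $a$ at $(s,\beta)$ contributes the real neuron

$$R_j(\varkappa a)\,\big(T_jw\cdot x-b/\delta-\beta\big)_+,\qquad w=O(-s/\rho_I,\,1/\delta).$$

Neither $\varkappa a$ nor $w$ depends on $j$ or $b$. Take one block for each $j$, all with the same pattern $\mu$ but with arbitrary offsets. By (3), $\#\mu$ hypercomplex neurons compute all $n$ copies of the pattern exactly. If no block is available for some $j$, that component is switched off.

Let $X_{j,\mu}$ count the blocks of class $j$ that selected $\mu$. It is binomial with parameters $L$ and $\pi_\mu$, so

$$\mathbb E\max_jX_{j,\mu}\le L\pi_\mu+\sqrt{nL}.$$

The patterns of these $nL$ blocks therefore require, in expectation, at most $L\big(\sum_\mu\pi_\mu\#\mu+o(1)\big)$ hypercomplex neurons. Give each atom of each $\mu^0$ its own hypercomplex neuron. The total number $M$ then satisfies

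$$\mathbb E[nM]\le P\Big(\sum_\mu\pi_\mu\#\mu+C+o(1)\Big),$$

where $C$ depends only on $n$ and $d$. By (8), (9), and (11), $\limsup_h\mathbb E\Phi_h^{\mathbb H}(\tilde f)\le\Omega\gamma+o_\epsilon(1)$. Use (10) and subadditivity, and let $\epsilon\to0$. ∎

### 5.4 An inverse inequality for atomic measures

For the lower bound we must cut an arbitrary network into blocks. Neurons in different blocks may have very large weights that cancel, and cutting destroys the cancellation. The next three lemmas control what is left over. For a function $\Theta$, we write $\Theta(D)$ for the corresponding Fourier multiplier.

**Lemma 2.** *Let $0<r_0<r$. There is a smooth even function $\Theta$ with values in $[0,1]$, supported in $\Gamma_r\cap\{|\tau|\ge1\}$, with the following property. Given a real $\chi\in C_c^\infty(\mathbb R^d)$ and $\Lambda\ge3$, there are a smooth even $\Theta_0$ with values in $[0,1]$, supported in $\{|\tau|\ge\Lambda\}$, and an operator $\mathcal K$ with a real Schwartz kernel, such that*

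$$\widehat{\chi e}=\Theta_0\,\widehat{\chi\,\Theta(D)e}+\widehat{\mathcal Ke}\quad\text{on }\Gamma_{r_0} \tag{12}$$

*for every tempered distribution $e$.*

*Proof.* Take $r_0<r_1<r_2<r$, and use products of cutoffs in $|\eta|/|\tau|$ and in $|\tau|$. Let $\Theta=1$ on $\Gamma_{r_2}\cap\{|\tau|\ge2\}$. Let $\Theta_0$ be supported in $\Gamma_{r_1}$ and equal to $1$ on $\Gamma_{r_0}\cap\{|\tau|\ge2\Lambda\}$. Choose an even $\Theta_1\in C_c^\infty$ equal to $1-\Theta_0$ on $\Gamma_{r_0}$. Then (12) holds with

$$\mathcal K=\Theta_0(D)\,\chi\,(1-\Theta(D))+\Theta_1(D)\,\chi .$$

The second term clearly has a Schwartz kernel. In frequency variables, the first has kernel $(2\pi)^{-d}\Theta_0(\zeta)\hat\chi(\zeta-\zeta')(1-\Theta(\zeta'))$. This is a Schwartz function, since $|\zeta-\zeta'|\ge c(|\zeta|+|\zeta'|)$ on its support. ∎

We also record a consequence of Plancherel's theorem. If $\hat u$ is a polynomially bounded function, then

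$$\int\big|\widehat{\chi\,u(\cdot+z_0)}(\zeta)\big|^2dz_0=(2\pi)^{-d}\int|\hat\chi(\zeta-\zeta')|^2|\hat u(\zeta')|^2d\zeta'. \tag{13}$$

For $m\ge1$, call $z_0$ *$m$-sparse* for $\mu$ if every ball of radius $t\ge1$ about $z_0$ contains at most $mt^d$ atoms.

**Lemma 3.** *For every atomic $\mu$ and $m\ge1$, there is a function $U\ge0$ on $\mathbb R^d$ with*

$$\int U^2\le C\int_{\Gamma_1\cap\{|\tau|\ge1\}}|\hat\mu|^2\,|\tau|^{1-d}\langle\tau/m\rangle^{-6}\,d\zeta \tag{14}$$

*such that, for every $m$-sparse $z_0$ and every Schwartz function $\phi$,*

$$\Big|\int\phi(z-z_0)\,\mu(dz)\Big|\le\frac{C\,\|\phi\|_*\,U(z_0)}{\langle\operatorname{dist}(z_0,\operatorname{supp}\mu)\rangle}. \tag{15}$$

*The constant and the seminorm depend only on $n$ and $d$.*

*Proof.* We may assume $\mu\ne0$.

*Step 1: a maximal function.* Fix a real even Schwartz function $\varphi$ with $\hat\varphi=1$ on $[-\frac12,\frac12]^d$ and $\hat\varphi$ supported in $[-1,1]^d$. For $\rho\in\{1,\frac12,\frac14,\dots\}$ and $a\in\mathbb Z^d$, let $\mu_{\rho,a}$ be the image of $\mu$ under $z\mapsto(z-z_0)/\rho-a$. Put

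$$\mathcal M=\sup_{\rho,a}\ \rho^3\langle\rho a\rangle^{-5d}\,|\mu_{\rho,a}(\varphi)|.$$

Use a Littlewood–Paley decomposition $\phi=\sum_\rho\phi_\rho$, with $\hat\phi_\rho$ supported in $\rho^{-1}[-\frac12,\frac12]^d$. The sampling theorem gives $\phi_\rho=\sum_a\phi_\rho(\rho a)\varphi(\cdot/\rho-a)$. The coefficients decay faster than any power of $\rho^{-1}\langle\rho a\rangle$. Therefore

$$\Big|\int\phi(z-z_0)\,\mu(dz)\Big|\le C\|\phi\|_*\,\mathcal M. \tag{16}$$

Since $\mu$ is a finite measure, the supremum is attained at some $(\rho,a)$. Normalize $\tilde\mu=\mu_{\rho,a}/|\mu_{\rho,a}(\varphi)|$. Applying the map with indices $(\rho',a')$, centered at the origin, to $\mu_{\rho,a}$ gives $\mu_{\rho\rho',\,a/\rho'+a'}$. Maximality and the inequality $\langle\rho a+\rho\rho'a'\rangle\le2\langle\rho a\rangle\langle\rho'a'\rangle$ then show that the maximal function of $\tilde\mu$ at the origin is at most $2^{5d}$. By (16),

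$$|\tilde\mu(\phi)|\le C\|\phi\|_*\quad\text{for all Schwartz }\phi. \tag{17}$$

Fix, independently of $\mu$, a real $\chi\in C_c^\infty$ so close to $\varphi$ that (17) implies $|\tilde\mu(\chi)|\ge\frac12$. The measure $\chi\tilde\mu$ has at least one atom, so

$$\langle\operatorname{dist}(z_0,\operatorname{supp}\mu)\rangle\le C\langle\rho a\rangle. \tag{18}$$

By sparseness, it has at most $m'=Cm\langle\rho a\rangle^d$ atoms.

*Step 2: testing on lines.* Apply Lemma 2 with $r_0=\frac12$, $r=1$, and $\Lambda=3$. For $|y|\le\frac12$, project $\chi\tilde\mu$ to the real line by $(s,\beta)\mapsto s\cdot y+\beta$. The projection has total mass of modulus at least $\frac12$, and its Fourier transform is $\widehat{\chi\tilde\mu}(\tau y,\tau)$.

Given $0<\epsilon<1$, mollify the indicator of the $\epsilon/(4m')$-neighborhood of the projected atoms. This gives a function $\vartheta:\mathbb R\to[0,1]$ that equals $1$ at these atoms, has support of measure at most $\epsilon$, and satisfies $|\vartheta'''|\le C(m'/\epsilon)^3$. In particular,

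$$\int|\hat\vartheta|^2\langle\tau/m'\rangle^6d\tau\le C_\epsilon.$$

By (17), the projection of $\mathcal K\tilde\mu$ is a function bounded by $C$. Testing (12) against $\vartheta$ thus gives

$$\tfrac12\le C\epsilon+C_\epsilon\Big(\int\big|\Theta_0\widehat{\chi\Theta(D)\tilde\mu}\big|^2(\tau y,\tau)\,\langle\tau/m'\rangle^{-6}d\tau\Big)^{1/2}.$$

Fix $\epsilon$ with $C\epsilon\le\frac14$. Then square, integrate over $y$, and undo the normalization. With $w(\zeta)=\langle\zeta\rangle^{1-d}\langle\zeta/m\rangle^{-6}$, the result is

$$|\mu_{\rho,a}(\varphi)|^2\le C\langle\rho a\rangle^{6d}I_{\rho,a}(z_0),\qquad I_{\rho,a}(z_0)=\int\big|\widehat{\chi\Theta(D)\mu_{\rho,a}}\big|^2w\,d\zeta. \tag{19}$$

*Step 3: summation.* Define, summing now over all indices,

$$U^2=\sum_{\rho,a}\rho^6\langle\rho a\rangle^{-d-1}I_{\rho,a}.$$

At the maximizing pair, (19) gives $\mathcal M^2\le C\langle\rho a\rangle^{1-3d}U(z_0)^2$. Together with (16) and (18), this proves (15).

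Uniformly in $m\ge1$, we have $w(\zeta)\le C\langle\zeta-\zeta'\rangle^{d+5}w(\zeta')$ and $w(\rho\zeta)\le\rho^{-d-5}w(\zeta)$. Hence (13) and a change of variables give

$$\int I_{\rho,a}\,dz_0\le C\rho^{2d}\int|\Theta(\rho\zeta)\hat\mu(\zeta)|^2w(\rho\zeta)\,d\zeta\le C\rho^{d-5}\int_{\Gamma_1\cap\{|\tau|\ge1\}}|\hat\mu|^2w\,d\zeta .$$

Since $\sum_a\langle\rho a\rangle^{-d-1}\le C\rho^{-d}$ and $\sum_\rho\rho=2$, (14) follows. ∎

**Lemma 4.** *For every $\mathbb R^n$-valued Schwartz function $S$ and every integer $m\ge1$, there is an atomic $\mu$ with $\#\mu\le Cm$ and $\mathcal E(S-\mu)\le Cm^{-4}\|S\|_*^2$.*

*Proof.* Let $\|S\|_*=1$. Write $S=\sum_{i\ge0}S_i$, with $\hat S_i$ supported in $[-2^i,2^i]^d$ and $|S_i(z)|\le C(2^i\langle z\rangle)^{-6d-2}$.

Replace $S_i$ by the measure carried by the lines $s\in2^{-i}\mathbb Z^{d-1}$, with density $2^{-i(d-1)}S_i(s,\beta)\,d\beta$ on each line. By Poisson summation, its Fourier transform is $\sum_{a\in\mathbb Z^{d-1}}\hat S_i(\eta+2\pi2^ia,\tau)$. On $\Gamma_1$, only $a=0$ contributes. The replacement therefore does not affect $\mathcal E$.

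Cut all these lines into unit segments. Order the segments by increasing $2^i\langle z\rangle$, where $z$ is the midpoint. At most $CX^d$ segments have $2^i\langle z\rangle\le X$. Thus the density on the $l$th segment is at most $Cl^{-6}\langle z\rangle^{-2}$.

For $l\le\sqrt m$, divide the segment into $\lceil m/l^2\rceil$ equal parts. Replace each part by two atoms at its ends having the same mass and first moment. For each $y$, this changes the image under $\mathcal R$ by at most $Cl^{-6}(l^2/m)^2$, on an interval of length one. These segments use $O(m)$ atoms and contribute $O(m^{-2})$ to $\mathcal E^{1/2}$.

For $l>\sqrt m$, replace the segment by the measure on the $d+1$ vertices of a fixed simplex that has the same moments of order at most one. A unit mass at $z$ treated in this way contributes at most $C\langle z\rangle^{3/2}$ to $\mathcal E^{1/2}$. The total contribution is at most $C\sum_{l>\sqrt m}l^{-6}\le Cm^{-2}$. ∎

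### 5.5 Lower bounds in the model problem

We use the following form of the weak-type maximal inequality. The centers of balls that contain more than $mt^d$ atoms, $t$ being the radius, form a set of measure at most $C\#\mu/m$.

**Proposition 2.** $\gamma>0$.

*Proof.* By (6), there are random atomic measures $\mu$ with

$$\mathbb E[\mathcal E(\nu_L-\mu)+\#\mu]\le\gamma_LL^d,\qquad \gamma_L=\mathbb E\Psi_L(\nu_1)+1/L.$$

Choose a nonzero real Schwartz function $\phi$ with $\hat\phi$ supported in $\Gamma_1\cap\{1\le|\tau|\le2\}$, and put $X=\nu_L*\phi$. Then $\mathbb E\int|X|^2=c_0L^d$ with $c_0>0$. Also $\mathbb E\int|X|^4\le CL^d$, because $X$ is Gaussian with bounded variance. Moreover,

$$\int|X-\mu*\phi|^2\le C\,\mathcal E(\nu_L-\mu).$$

For $B\ge1$, let $G$ be the set of points about which every ball of radius $t>0$ contains at most $(t/B)^d$ atoms. Its complement has measure at most $CB^d\#\mu$. The points of $G$ are $1$-sparse and lie at distance at least $B$ from the atoms.

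Apply Lemma 3 with $m=1$. We have $|\hat\mu|^2\le2|\hat\nu_L-\hat\mu|^2+2|\hat\nu_L|^2$ and $\mathbb E|\hat\nu_L|^2=nL^d|\tau|^{2-2k}$. It follows that

$$\mathbb E\int_G|\mu*\phi|^2\le CB^{-2}(1+\gamma_L)L^d.$$

Estimating the integral of $|X|^2$ outside $G$ by the Cauchy–Schwarz inequality, we obtain

$$c_0\le C\big(\gamma_L+B^{-2}(1+\gamma_L)+(B^d\gamma_L)^{1/2}\big).$$

If $\liminf\gamma_L=0$, this is false for large $B$. ∎

The next proposition says that ignoring the lowest frequencies does not reduce the cost, provided the cone is slightly enlarged.

**Proposition 3.** *Let $r>1$. For any random atomic measures $\mu_L$,*

$$\liminf_{L\to\infty}L^{-d}\,\mathbb E\big[\mathcal E_{r,L^{-1/2}}(\nu_L-\mu_L)+\#\mu_L\big]\ge\gamma .$$

*Proof.* Suppose that the left side is $\gamma'<\infty$, and restrict $L$ to a sequence attaining it. Fix $\epsilon>0$. We shall choose, in this order, a cutoff $\chi$, a frequency $\Lambda$, a threshold $B\ge1$, large numbers $J$ and $\ell_0$, and finally a large $L$.

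*Step 1: choice of a scale.* Put $\omega(t)=t^4\langle t\rangle^{-6}$. Since $d\ge2$, the sum of $\omega(\tau/(B\ell^{d-1}))$ over $\ell\in\{\ell_0,2\ell_0,\dots,2^{J-1}\ell_0\}$ is bounded by an absolute constant. For one of these $\ell$, inserting this weight in $\mathcal E_{r,L^{-1/2}}(\nu_L-\mu_L)$ therefore gives an integral with expectation at most $CL^d/J$.

Rescale by this $\ell$. Call the rescaled objects $\nu$ and $\mu$, and put $e=\nu-\mu$, $V=(L/\ell)^d$, and $m=B\ell^d$. For large $L$, (6) gives

$$\mathbb E[\ell^q\mathcal E_{r,1}(e)+\ell^{-d}\#\mu]\le(\gamma'+\epsilon)V. \tag{20}$$

Let $U$ be given by Lemma 3. The weight in (14) equals $m^4|\tau|^{-d-3}\omega(\tau/m)$. Use $|\hat\mu|^2\le2|\hat e|^2+2|\hat\nu|^2$, the choice of $\ell$, and $\mathbb E|\hat\nu|^2=nV|\tau|^{2-2k}$. This gives

$$\mathbb E\int U^2\le Cm^4\big(\ell^{-q}/J+m^{-q}\big)V\le Cm^4\ell^{-q}\big(1/J+1/\ell\big)V. \tag{21}$$

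*Step 2: a random window.* Choose $z_0$ uniformly in $[0,L/\ell-1]^d$, independently of everything else, and translate it to the origin. The noise in $Q$ defines a copy of $\nu_1$. Let $G$ be the event that $z_0$ is $m$-sparse. By (20) and the maximal inequality, $\mathbb P(G^c)\le C/B$. Since $\mathbb E\Psi_\ell(\nu_1)^2\le C$, a large $B$ ensures that

$$\mathbb E[\Psi_\ell(\nu_1)1_{G^c}]\le\epsilon.$$

Take $\chi\in C_c^\infty((0,1)^d)$ with $0\le\chi\le1$, and apply Lemma 2 with $r_0=1$. The identity

$$\nu_1=\big[\chi\mu+\Theta_0(D)\chi\Theta(D)e\big]+\big[\nu_1-\chi\nu\big]+\mathcal Ke \tag{22}$$

holds for the Fourier transforms on $\Gamma_1$. Only these values enter $\Psi_\ell$. We estimate the costs of the three terms.

*Step 3: the first term.* Approximate it by $\chi\mu$. For $|\tau|\ge\Lambda$,

$$|\tau|^{-d-3}\le(1+|\zeta-\zeta'|/\Lambda)^{d+3}|\tau'|^{-d-3}.$$

Also $(2\pi)^{-d}\int|\hat\chi|^2\le1$. For large $\Lambda$, (13) therefore shows that the integral over all translations of $\mathcal E(\Theta_0(D)\chi\Theta(D)e)$ is at most $(1+\epsilon)\mathcal E_{r,1}(e)$. The corresponding integral of $\#(\chi\mu)$ is at most $\#\mu$. By (20), the expected cost of the first term is at most $(1+2\epsilon)(\gamma'+\epsilon)$ for large $L$.

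*Step 4: the second term.* It equals

$$\partial_\beta^{1-k}\big((1_Q-\chi)W\big)+(1-k)(\partial_\beta\chi)W.$$

By (7), the first summand has expected cost at most $\epsilon$ if $\|1_Q-\chi\|_2$ is small and $\ell$ is large. This determines $\chi$. The second summand occurs only for $k=0$. Apply to it the case $k=1$ of Lemma 1, with $h=\ell^{-1/2}$. Its expected cost is $O(\ell^{-1/2})$.

*Step 5: the third term.* The kernel of $\mathcal K$ is a Schwartz function. Thus $\mathbb E\|\mathcal K\nu\|_*^2\le C$, and (15) gives $\|\mathcal K\mu\|_*\le CU(z_0)$ on $G$. Apply Lemma 4 with $\lceil\epsilon\ell^d\rceil$ in place of $m$. By (21),

$$\mathbb E[\Psi_\ell(\mathcal Ke)1_G]\le o_\epsilon(1)+C(B/\epsilon)^4(1/J+1/\ell)+C\epsilon^{-4}\ell^{q-4d}.$$

Here $C$ depends on $\chi$ and $\Lambda$, but not on $J$ or $\ell$. The right side is $o_\epsilon(1)$ for large $J$ and $\ell_0$.

Subadditivity in (22) now gives $\mathbb E\Psi_\ell(\nu_1)\le\gamma'+o_\epsilon(1)$ for some $\ell\ge\ell_0$. Since $\ell_0$ can be arbitrarily large, $\gamma\le\gamma'$. ∎

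### 5.6 The lower bound on the ball

For $z=(v,b)\in S^{d-1}\times\mathbb R$, put $\sigma_z(x)=\frac12|v\cdot x-b|$. This function is even in $z$ and differs from $(v\cdot x-b)_+$ by an affine function. Up to an affine map, every real MLP has the form $\sum_{i\le m}a_i\sigma_{z_i}$.

**Lemma 5.** *Let $\rho<1$. There are constants $C,A$ with the following property. If $g$ is an affine map plus $\sum_{i\le m}a_i\sigma_{z_i}$, and $\phi$ is smooth, even, and zero for $|b|\ge\rho$, then*

$$\Big|\sum_ia_i\phi(z_i)\Big|\le Cm^A\|g\|\,\|\phi\|_{C^A}.$$

*Proof.* By a partition of unity, we may assume that all hyperplanes in the support of $\phi$ separate two fixed balls in the interior of $K$. By a volume estimate, the concentric balls of half the radius contain points $x_-$ and $x_+$ at distance more than $2\varrho$ from all $m$ hyperplanes, where $\varrho=c/m$.

Use coordinates $x=x_-+O(\varrho y,t)$, with $O$ orthogonal, in which $x_+=(0,t_+)$. Let $\xi$ be the unit vector along the $t$-axis. The tube $|y|\le1$, $-\varrho\le t\le t_++\varrho$ lies in $K$. It meets exactly those hyperplanes of $g$ that separate $x_-$ from $x_+$, and it meets them where $0\le t\le t_+$. Write these hyperplanes as $t=s_i\cdot y+\beta_i$. Let $\mu$ have mass $a_i|v_i\cdot\xi|$ at $(s_i,\beta_i)$.

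Choose a cutoff $\vartheta(t)$ equal to $1$ on $[0,t_+]$ and supported in $(-\varrho,t_++\varrho)$, with $|\vartheta''|\le C\varrho^{-2}$. Then $\partial_t^2\mathcal R\mu=\vartheta\,\partial_t^2g$ for $|y|\le1$. Estimating the right side in $H^{-2}(\mathbb R)$ and integrating over $y$ gives

$$\mathcal E_{1,1}(\mu)\le C\varrho^{-d-3}\|g\|^2.$$

Every point is $m$-sparse for $\mu$. By (14), some $z_0\in Q$ has $U(z_0)^2\le Cm^4\mathcal E_{1,1}(\mu)$. Apply (15) to the translate of $\phi/|v\cdot\xi|$, regarded as a function of $(s,\beta)$. This function has bounded support, on which $|v\cdot\xi|\ge c$. Its derivatives of order $l$ are at most $C_l\varrho^{-l}\|\phi\|_{C^l}$. The lemma follows. ∎

We use the following standard facts about operators $a(x,D)$ with symbols in $S^l_{1,0}(\mathbb R^d\times\mathbb R^d)$ [9, §18.1].

- Modulo operators of one order lower, composition multiplies symbols and taking adjoints conjugates them.
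- An operator of order $l$ maps $H^s$ boundedly to $H^{s-l}$.
- Its kernel is smooth and rapidly decreasing away from the diagonal.

**Proposition 4.** $\displaystyle\liminf_{h\to0}\mathbb E\,\Phi_h(f)\ge\Omega\gamma$.

*Proof.* Fix $\epsilon>0$ and an inner packing. Choose $r>1$ such that $r\rho_I<\sqrt{1-b^2}$ on every $I$. Fix $\delta$ so small that (9) and (10) hold and that all the sets

$$D_p=\{|y|\le r,\ |t|\le2rd+1\},$$

each in the chart of its block, lie in a ball $\rho K$ with $\rho<1$. Put $\ell=\delta/h$. This time $\ell\to\infty$ as $h\to0$.

Choose functions $\chi_p\in C_c^\infty(Z)$ with values in $[0,1]$ and disjoint supports. Let $\chi_p$ equal $1$ near block $p$ and be supported, in its chart, in $(-1,2)^d$. Extend them evenly to $S^{d-1}\times\mathbb R$.

Let $g$ be a real MLP with $m$ neurons that attains $\Phi_h(\tilde f)$ within $h$. Comparison with the zero network gives

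$$m\le h^{-d}(h^{-q}\|\tilde f\|^2+1),\qquad \|g\|\le2\|\tilde f\|+1. \tag{23}$$

Write $g$ as an affine map plus $\sum_ia_i\sigma_{z_i}$, with $b_i\ge0$. Define atomic measures $\mu^p$ by

$$g_p=\sum_i\chi_p(z_i)\,a_i\,(v_i\cdot x-b_i)_+=\varkappa\mathcal R\mu^p.$$

The supports of the $\chi_p$ are disjoint, so $\sum_p\#\mu^p\le m$.

*Step 1: extracting one block.* Take $\rho<\rho'<1$. Let $\phi$ be a cutoff with values in $[0,1]$, supported in $\{|x|<\rho'\}$ and equal to $1$ near $\rho K$. Let $\vartheta(\xi)$ be a radial cutoff with values in $[0,1]$, zero near the origin and equal to $1$ for $|\xi|\ge1$. Define

$$a_p(x,\xi)=\phi(x)\,\vartheta(\xi)\,\chi_p\Big(\frac{\xi}{|\xi|},\frac{x\cdot\xi}{|\xi|}\Big),\qquad F_p=\mathcal G\,a_p(x,D)\,\phi\,\Delta,$$

where $\mathcal G$ is the Fourier multiplier $-\vartheta(\xi)|\xi|^{-2}$. The operator $F_p$ has order zero and principal symbol $\phi a_p$. It annihilates affine maps and only uses the values of its argument in $K$.

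The distribution $\Delta\sigma_z=(2\pi)^{-1}\int e^{i\tau(v\cdot x-b)}d\tau$ is surface measure on the hyperplane. Applying $a_p(x,D)$ under the integral shows that

$$a_p(x,D)\Delta\sigma_z=\phi\,\chi_p(v,v\cdot x)\,\Delta\sigma_z+\text{smooth}=\phi\,\chi_p(z)\,\Delta\sigma_z+\text{smooth}.$$

The operator $\mathcal G\Delta-1$ is smoothing. Also, $\phi=1$ near $\rho K$, and kernels are smooth off the diagonal. It follows that, near $\rho K$,

$$F_p\sigma_z=\chi_p(z)\,\sigma_z+\Upsilon_p(x,z), \tag{24}$$

with $\Upsilon_p$ smooth in $x$. It is jointly smooth in $(x,z)$, because $z\mapsto\sigma_z$ is a smooth family of tempered distributions. It is even in $z$ and vanishes for $|b|\ge\rho'$.

Up to an affine map, $\tilde f$ is a white noise integral over the blocks of $\sigma_z$ if $k=1$, and of $-\partial_b\sigma_z$ if $k=0$. The function $\chi_p$ equals $1$ near block $p$ and $0$ near the other blocks. With $u=1_K(\tilde f-g)$, (24) therefore gives

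$$F_pu=f_p-g_p+\text{affine}+S_p\quad\text{on }\rho K, \tag{25}$$

with $S_p$ smooth. Apply Lemma 5 to the $x$-derivatives of $\Upsilon_p$. For every $J$,

$$\|S_p\|_{C^{2J}}\le C_Jm^A\|g\|+Y_J.$$

Here $Y_J$ comes from the noise, is independent of $h$, and has finite moments. By (23), $\mathbb E\|S_p\|_{C^{2J}}^2\le C_Jh^{-A'}$, with $A'$ independent of $J$.

*Step 2: removing the smooth part.* Choose an even $\varphi\in C_c^\infty([-1,1])$ with $0\le\hat\varphi\le1$ and $\hat\varphi(0)=1$. Let $\Pi_p$ be the Fourier multiplier

$$\big(1-\hat\varphi(\tau\ell^{-1/3})\big)^J$$

in the variable $t$ of chart $p$. It annihilates affine maps, and its convolution kernel is supported in $|t|\le J\ell^{-1/3}$.

For $|y|\le r$, the function $f_p-g_p$ is affine on each side of the slab $|t|\le2rd$. For large $\ell$, the restriction of $\Pi_p(f_p-g_p)$ to $\{|y|\le r\}$ is thus supported in $|t|\le2rd+\frac12$. By (25), it equals $\Pi_pF_pu-\Pi_pS_p$ there.

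Taylor's formula gives $|\Pi_pS_p|\le C_J\ell^{-2J/3}\|S_p\|_{C^{2J}}$ on this set. Fix $J$ so large that the expected squared norm of this term is $o(h^q)$. The multiplier tends to $1$ uniformly on $|\tau|\ge\sqrt\ell$. By Plancherel's theorem, as in (8),

$$\delta^{q+d}\,\mathbb E\,\mathcal E_{r,\sqrt\ell}(\nu^p-\mu^p)\le(1+\epsilon)\,\mathbb E\|\Pi_pF_pu\|_{L^2(\mathbb R^d)}^2+o(h^q). \tag{26}$$

*Step 3: almost orthogonality.* Let $F$ be the column of the operators $F_p$, and let $\Pi$ be the diagonal matrix of the $\Pi_p$. The symbols $a_p$ have disjoint supports, so $F_pF_{p'}^*$ has order $-1$ for $p\ne p'$.

If $C_p$ has symbol $(1+\epsilon-\phi^2a_p^2)^{1/2}$, then $1+\epsilon-F_pF_p^*-C_pC_p^*$ also has order $-1$. Hence $FF^*\le1+\epsilon+Y$, where $Y$ is a self-adjoint matrix of operators of order $-1$.

The symbol of $\Pi_p$ is at most $\min(1,C|\xi|\ell^{-1/3})$. Thus $\|\Pi\|\le1$ and $\|\Pi Y\|\to0$ in operator norm. It follows that

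$$\sum_p\|\Pi_pF_pu\|_{L^2(\mathbb R^d)}^2\le(1+\epsilon+o(1))\,\|\tilde f-g\|^2. \tag{27}$$

Combining (26) and (27) gives

$$\delta^d\sum_p\mathbb E\big[\ell^q\mathcal E_{r,\sqrt\ell}(\nu^p-\mu^p)+\ell^{-d}\#\mu^p\big]\le(1+o_\epsilon(1))\,\mathbb E\Phi_h(\tilde f)+o(1).$$

By (6) and Proposition 3 with $L=\ell$, each of the finitely many expectations on the left has lower limit at least $\gamma$. Now use (9), (10), and subadditivity, and let $\epsilon\to0$. ∎

### 5.7 End of the proof of Theorem 1

Put $\Xi=\Omega\gamma$, which is finite and positive by (7) and Proposition 2. Since $\Phi_h\le\Phi_h^{\mathbb H}$, Propositions 1 and 4 show that $\mathbb E\Phi_h(f)$ and $\mathbb E\Phi_h^{\mathbb H}(f)$ both tend to $\Xi$.

*Almost sure convergence.* Apply Lemma 1 with cell size $h^{9/10}$, and let $f^\circ=f-g$. Replacing $f$ by $f^\circ$ changes either cost by at most $Ch^{d/10}$.

The square root of either cost is $h^{-q/2}$-Lipschitz on $L^2(K;\mathbb R^n)$. By the operator bound in Lemma 1, its value at $f^\circ$ is a Lipschitz function of the noise, with constant at most

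$$Ch^{-q/2}h^{9(q+1)/20}\le Ch^{3/10}.$$

The Gaussian concentration inequality states that a $\lambda$-Lipschitz function deviates from its mean by more than $t$ with probability at most $2e^{-t^2/(2\lambda^2)}$ [11]. With the Borel–Cantelli lemma, it shows that both costs tend to $\Xi$ almost surely along $h=1/i$. The ratio of the costs at $h$ and $h'$ tends to $1$ when $h/h'\to1$. Convergence therefore holds as $h\to0$. Fix a sample for which it does.

*From costs to errors.* Let $E(m)$ denote either $E_{\mathbb R}(f,m)$, or $E_{\mathbb H}(f,m/n)$ with $m$ restricted to multiples of $n$. Put $a=q/d$ and

$$c_*^2=\max_{x>0}x^a(\Xi-x).$$

The maximum is attained at a unique point $x_*$. Thus $x+c_*^2x^{-a}\ge\Xi$, with equality only at $x_*$.

Given $m$, choose $h$ with $h^dm=x_*$. The definition of the cost gives $(m/x_*)^aE(m)^2+x_*\ge\Xi-o(1)$. Hence

$$\liminf_{m\to\infty}m^aE(m)^2\ge c_*^2.$$

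In particular, $E(m)>0$ for every $m$.

Conversely, let $m_h$ minimize the cost at $h$, and put $x_h=h^dm_h$. The cost stays bounded, so $m_h\to\infty$. Moreover,

$$\Xi+o(1)=x_h+x_h^{-a}\,m_h^aE(m_h)^2\ge x_h+(c_*^2-o(1))\,x_h^{-a}.$$

It follows that $x_h\to x_*$ and $m_h^aE(m_h)^2\to c_*^2$.

Given $\epsilon>0$ and a large $m$, choose $h$ with $h^dm=(1+\epsilon)x_*$. Then $m_h\le m$ and $m/m_h\to1+\epsilon$. Since $E$ is nonincreasing,

$$\limsup_{m\to\infty}m^aE(m)^2\le(1+\epsilon)^ac_*^2.$$

Letting $\epsilon\to0$ proves both limits in Theorem 1. Inverting them shows that $M_{\mathbb R}(f,\varepsilon)$ and $nM_{\mathbb H}(f,\varepsilon)$ are both asymptotic to $(c_*/\varepsilon)^{2d/q}$. ∎

## 6 Concluding remarks

The universal approximation theorem on a non-degenerate algebra guarantees that one hypercomplex neuron can do the work of one real neuron. On an orthogonal algebra, and for almost every sample of the Gaussian targets (4), we have shown that it asymptotically does the work of $n$. This has three implications in the setting of Theorem 1.

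1. Hypercomplex-valued networks need strictly fewer parameters than fully connected real-valued ones. The saving does not require hypercomplex structure in the target, and it holds against real networks with arbitrary weights.
2. Ghost features are as useful, to leading order, as independently parameterized real neurons. Their independent biases compensate for their shared weights.
3. All orthogonal algebras of a given dimension have the same leading error. Commutativity, associativity, and the presence of zero divisors do not affect it.

The theorem is asymptotic at a fixed input dimension, and it says nothing about training. The constant $c_*$ is characterized by a variational problem and is not computed. We do not know whether the ratio $1/n$ persists for the uniform norm, for sigmoidal activations, or for deeper networks. It would also be interesting to determine the ratio for non-degenerate algebras that are not orthogonal, where the bounds $1/n$ and $1$ remain the only ones proved here.
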